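# Stage-wise Learning: A Sharp Threshold for Reductions in Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often assembled from simple functions trained in stages, with the functions of one stage creating the training data for the next. $\mathcal{HC}$-Search, for example, trains a heuristic and then a cost function. We determine how many stages are needed in the model of learning reductions. In this model each binary example is derived from one structured example, and the base learner is only known to estimate conditional probabilities with mean absolute error $r$.

For outputs of $T$ bits and worst-case losses in $[0,1]$, there is a sharp threshold at $\Lambda=\log T/\log(1/r)$ stages, as $r\to0$ and $\Lambda\to\infty$. With $(1+\varepsilon)\Lambda$ functions, one can predict almost as well as the Bayes predictor for every loss and distribution. This reduction runs in polynomial time apart from a loss minimization during training. With $(1-\varepsilon)\Lambda$ stages, every reduction can be forced to nearly the largest possible regret on an explicit loss, even with unlimited computation and up to $2^{T^{\varepsilon/4}}$ functions and examples. We also show that for every $s$, if $r$ is small compared with $1/s$, then $s+1$ functions solve a problem that $s$ stages cannot.

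## 1. Introduction

In structured prediction, an input such as a sentence or an image must be mapped to an output with many interdependent parts, such as a parse or a segmentation. A common approach is to reduce the task to binary prediction problems and give these to an existing learner. The main difficulty is error propagation. A recurrent classifier with a small error $r$ on each of $T$ decisions can be useless once $T$ exceeds $1/r$ (Kääriäinen, 2006; Ross & Bagnell, 2010).

The usual response is to train in stages. SEARN (Daumé III, Langford, & Marcu, 2009) and DAgger (Ross, Gordon, & Bagnell, 2011) retrain on the states reached by earlier classifiers. $\mathcal{HC}$-Search (Doppa, Fern, & Tadepalli, 2014) first learns a heuristic $\mathcal H$ that generates candidate outputs, and then learns a cost function $\mathcal C$ on those candidates. Doppa et al. argue that two functions trained in this way are better than one. They support this with experiments, and with an example in which one linear function of three given features cannot play both roles.

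This raises a more basic question. Is a second stage inherently more powerful than the first, or could a better design of the first stage replace it? If it is more powerful, does a third stage help, and when do further stages stop being necessary? Known lower bounds on error propagation concern particular ways of forming the binary problems, such as next-label prediction. They leave open that some output code, or some choice of $\mathcal H$ and $\mathcal C$, handles every length and every loss in one or two stages.

We answer these questions for reductions that derive each binary example from one structured example and rely only on the accuracy of the base learner. In the worst case, each stage multiplies the output length that can be handled by roughly $1/r$.

The reason is the same in both directions. Call $-\log \Pr(y\mid x)$ the *surprisal* of an output. If the surprisal of each training output is roughly known, then hashing reduces the rest of the problem to a few functions. One stage can narrow the range of the surprisal by a factor of about $1/r$. It cannot do more, because the learner is free to ignore the fraction $r$ of examples whose surprisal is near the value being tested.

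### 1.1 Summary of Contributions

1. We show that $\log T/\log(1/r)$ stages is the threshold, including the leading constant, between nearly maximal and nearly zero worst-case regret (Theorem 1).
2. We give a reduction that attains the threshold with one function per stage, for every bounded loss and every distribution (Theorem 2).
3. We prove a strict hierarchy: for small enough $r$, $s+1$ functions trained in sequence can succeed where a very large number of functions trained in $s$ stages fail (Theorem 3). For $s=1$, this separates two stages from one without reference to features or search spaces.

Section 2 defines the model and states the results. Section 3 develops the learning approach. Sections 4 and 5 cover related work and limitations. The hierarchy is proved in the appendices.

## 2. Stage-wise Learning Framework

We first describe the prediction problem and the class of reductions, and then state the results.

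### 2.1 Problem Setup

Inputs come from a finite set $\mathcal X$ and outputs from $\mathcal Y=\{0,1\}^T$, where $T\ge2$. Examples $(x,y)$ are drawn from an unknown distribution $\mathcal D$, and $y$ may be random given $x$. Predicting $y'$ incurs a known loss $L(x,y',y)\in[0,1]$. The *regret* of a possibly randomized predictor is its expected loss minus the least expected loss of any predictor.

A *generator* $\mathcal G$ is a randomized map from inputs to outputs. Its *error* is the expectation over $x$ of the total variation distance between $\mathcal G(\cdot\mid x)$ and $\mathcal D(\cdot\mid x)$. Logarithms are in base 2 unless indicated, and $O(\cdot)$ hides absolute constants.

### 2.2 Base Learners and Reductions

A *learning problem* is a randomized map that either discards an example $(x,y)$ or turns it into a pair $(z,b)$. Here $z$ is a finite string and $b\in\{0,1\}$. The *retention* of the problem is the probability that an example is kept. Discarding lets a problem express importance weights.

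Let $\eta(z)=\Pr(b=1\mid z)$ among the kept examples. The base learner answers a problem with a function $g$ taking values in $[0,1]$. The answer is *$r$-accurate* if
$$\mathbb E\,|g(z)-\eta(z)|\le r,$$
where the expectation is over the kept examples.

An *$s$-stage reduction with budget $q$* poses at most $q$ problems in $s$ batches and then outputs a predictor. It may also inspect up to $q$ training examples directly. Each batch, and the final predictor, may depend arbitrarily on these examples, on random bits, and on the complete functions returned in earlier batches.

A learner is *$r$-accurate* for this budget if it answers every problem of retention at least $1/q$ with an $r$-accurate function. Nothing else is assumed about it.

Next-label prediction and error-correcting output codes are one-stage reductions. $\mathcal{HC}$-Search has two stages: $z$ consists of an input and two outputs, and $b$ says which output should be ranked first. SEARN and DAgger use one stage per iteration.

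The accuracy $r$ cannot simply be boosted to $r/T$. Suppose that an output bit equals 1 with probability $(1\pm r)/2$, where $r\le1/2$ and the sign depends on $x$. In any problem, the probability of each pair $(z,b)$ is within a factor $1\pm r$ of its value for an unbiased bit. So $\eta$ changes by at most $r$, and the learner may always answer as if the bit were unbiased.

### 2.3 Stage Complexity

Throughout, let
$$\Lambda=\frac{\log T}{\log(1/r)}.$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$, the following hold whenever $1/r$ and $\Lambda$ are sufficiently large.*

*(a) There is a reduction with budget polynomial in $T$ that learns at most $(1+\varepsilon)\Lambda$ functions and has regret at most $\varepsilon$, for every loss, distribution and $r$-accurate learner.*

*(b) There is a polynomial-time computable loss for which every reduction with at most $(1-\varepsilon)\Lambda$ stages and budget $2^{T^{\varepsilon/4}}$ has expected regret at least $1-\varepsilon$, for some distribution and some $r$-accurate learner.*

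This follows from two non-asymptotic results. In running times, evaluating a learned function or flipping a biased coin counts as one step.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $r\le1/576$, let $\varepsilon\in(0,1]$, and let $B\ge2$ be an integer. Some reduction with budget $(T/r)^C$ learns at most*
$$(1+2\varepsilon)\log_B T+C\sqrt{1+\Lambda}$$
*functions, one per stage, and has regret at most $CBr/\varepsilon$ for every loss, distribution and $r$-accurate learner.*

*The stages before the last do not use $L$, and they yield a generator with error at most $CBr/\varepsilon$. These stages and the final predictor take time polynomial in $T/r$ per example. The last stage also minimizes a sum of polynomially many losses over $\mathcal Y$.*

**Theorem 3.** *Let $s\ge1$ and $w\ge5$ be integers, let $r\le1/2$, and suppose that $q=2^w\ge1/r$ and*
$$T\ge64\,w\,(10/r)^s.$$
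*There are a polynomial-time computable loss with values in $\{0,1\}$ and a family of distributions, each admitting a predictor of zero loss, such that:*

*(a) Every $s$-stage reduction with budget $q$ has expected loss at least $1-22/q$, for some distribution in the family and some $r$-accurate learner.*

*(b) A polynomial-time reduction that learns $s+1$ functions, and discards no examples, has expected loss at most $65(s+1)r$, for every distribution in the family and every $r$-accurate learner.*

Theorem 2 is proved in Section 3, and Theorem 3 in Appendices A and B.

*Proof of Theorem 1.* For (a), apply Theorem 2 with $\varepsilon/8$ in place of $\varepsilon$ and with $B=\lceil r^{-1/(1+\varepsilon/4)}\rceil$. The number of functions is at most $(1+\varepsilon/4)^2\Lambda+C\sqrt{1+\Lambda}$, which is at most $(1+\varepsilon)\Lambda$ for large $\Lambda$. The regret is at most $\varepsilon$ for small $r$, since $Br\to0$. The budget is polynomial because $1/r\le T$.

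For (b), apply Theorem 3 with $s=\lfloor(1-\varepsilon)\Lambda\rfloor$ and $w=\lceil T^{\varepsilon/4}\rceil$. For small $r$ we have $(10/r)^s\le T^{1-\varepsilon/2}$. Since $T=r^{-\Lambda}$ is large, the hypotheses hold and $22/q\le\varepsilon$. □

## 3. Learning Approach

We now prove Theorem 2. We first handle two easier cases, short outputs and nearly deterministic outputs. We then learn the surprisal and use it to split the general problem into these two cases.

We may assume $Br\le1$, since otherwise the claimed bound is trivial. The lemmas below also apply to distributions obtained from $\mathcal D$ by a randomized map, because that map can be composed with each learning problem.

### 3.1 Error Decomposition and Short Outputs

**Lemma 1.** *Suppose that the output is $(y_1,\dots,y_k)$, and that $\mathcal G_i$ generates $y_i$ from $(x,y_1,\dots,y_{i-1})$ with error $\delta_i$ under the true distribution. Running the $\mathcal G_i$ in sequence gives error at most $\sum_i\delta_i$.*

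*Proof.* Couple the true and generated outputs optimally at each step, for as long as they agree. The probability that they first differ at step $i$ is at most $\delta_i$. □

The next lemma splits the error into a selection term and a generation term, in the spirit of the loss decomposition of $\mathcal{HC}$-Search.

**Lemma 2.** *Let $\mathcal G$ have error $\delta$. One learned function yields a rule for accepting outputs of $\mathcal G$, and a filter that keeps a fraction $\mu\le\delta+4r$ of the examples, with the following property. Let $\mathcal G'$ have error $\delta'$ on the filtered distribution. Drawing from $\mathcal G$, and from $\mathcal G'$ upon rejection, gives error at most $4r+\mu\delta'$.*

*Proof.* Let $p(x,y)=\mathcal D(x,y)$ and $p'(x,y)=\mathcal D(x)\mathcal G(y\mid x)$. Pose the problem that outputs, with equal probability, the true pair with label 1 or a generated pair with label 0. Here $\eta=p/(p+p')$, so the answer satisfies $\|gp'-(1-g)p\|_1\le2r$. Put
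$$a=\frac{g}{\max(g,1-g)},\qquad c=\frac{1-g}{\max(g,1-g)}.$$
Then $\|ap'-cp\|_1\le4r$. Accept a generated pair with probability $a$, and let the filter keep an example with probability $1-c$.

Wherever $c<1$ we have $a=1$, and so $(1-c)p=(p-p')+(ap'-cp)$. Summing over these pairs gives $\mu\le\delta+4r$.

Let $\nu(x)=\mathcal D(x)-\sum_y ap'$ and $\nu^*(x)=\mathcal D(x)-\sum_y cp$. The combined generator has joint law $ap'+\nu\mathcal G'$. Its $\ell_1$ distance from $p$ is at most
$$\|ap'-cp\|_1+\|\nu-\nu^*\|_1+\|\nu^*\mathcal G'-(1-c)p\|_1\le4r+4r+2\mu\delta'.$$
Total variation is half of this. □

Let $A=\lfloor1/(6\sqrt r)\rfloor$. Then $A\ge4$ and $1/r\le36(A+1)^2\le A^5$.

**Lemma 3.** *Outputs of at most $A^d$ bits can be generated with error at most $5r$ using $2^{d+1}-1$ functions. The learner needs to be accurate only on problems of retention at least $r^d$.*

*Proof.* Pad the outputs to $A^d$ bits and use induction on $d$. For $d=0$, one function estimates the probability of the single bit.

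For $d\ge1$, split the output into $A$ blocks. Apply the induction hypothesis to the task of generating a uniformly chosen block from $x$, its index, and the preceding blocks. The errors of the $A$ blocks sum to at most $5Ar$. By Lemma 1, this gives a generator $\mathcal G$ with error at most $5Ar$.

Apply Lemma 2, and build $\mathcal G'$ in the same way on the filtered distribution. If $\mu<r$, the combined error is at most $5r$ whatever $\mathcal G'$ is. Otherwise, a problem of retention at least $r^{d-1}$ after filtering has retention at least $r^d$ overall. So $\mathcal G'$ also has error at most $5Ar$, and the combined error is at most
$$4r+(5Ar+4r)\,5Ar\le4r+30A^2r^2\le5r.$$
The number of functions is $2(2^d-1)+1$. □

This generator makes at most $2(2A)^d$ evaluations. We will use it for outputs of $O((1+\Lambda)/r^2)$ bits. In that case $d\le\log_A(1+\Lambda)+O(1)$, so it needs $O(\sqrt{1+\Lambda})$ functions. Its running time and $r^{-d}$ are then polynomial in $T/r$.

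### 3.2 Nearly Deterministic Outputs

We use the following fact (Justesen, 1972). There are a constant $c_0>0$ and binary codes $\mathrm{Enc}$, mapping $T$ bits to $O(T)$ bits, that can be encoded and decoded from a fraction $c_0$ of errors in polynomial time.

**Lemma 4.** *If $\Pr(y\ne f(x))\le\delta$ for some function $f$, then one learned function gives a predictor $\hat y$ with $\Pr(\hat y(x)\ne y)=O(r+\delta)$.*

*Proof.* Choose a uniform position $k$, and let $z=(x,k)$ and $b=\mathrm{Enc}(y)_k$. Both $b$ and $\eta(z)$ have mean distance at most $\delta$ from $\mathrm{Enc}(f(x))_k$. Hence $\mathbb E|g(z)-b|\le r+2\delta$. Round the values $g(x,\cdot)$ and decode. By Markov's inequality, this fails to return $y$ with probability at most $2(r+2\delta)/c_0$. □

### 3.3 Surprisal Learning

Let $\iota(x,y)=-\log\mathcal D(y\mid x)$, and set
$$\omega=\lceil8\log(T/r)\rceil,\qquad W=\lceil\omega/r\rceil,\qquad H=\lceil\log_B(T+3)\rceil,\qquad M=B^HW.$$
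Since $M\le2\omega(T+3)/r^2$, we have $\log((M+1)/r)\le\omega-3$. Also, $W=O((1+\Lambda)/r^2)$.

A *$j$-bit hash* is a uniformly random affine map from $\mathbb F_2^T$ to $\mathbb F_2^j$. Its values at any two distinct points are independent and uniform.

**Lemma 5.** *Let $J\in\{0,\dots,M\}$ be jointly distributed with $(x,y)$, and let $\iota_J=-\log\Pr(y\mid x,J)$. Then $|\iota_J-\iota|\le\omega-3$ except with probability $2r$.*

*Proof.* By Bayes' rule, $2^{\iota-\iota_J}=\Pr(J\mid x,y)/\Pr(J\mid x)$. The numerator and denominator each lie in $[r/(M+1),1]$ except with probability $r$. □

**Lemma 6.** *Let thresholds $j_1,\dots,j_{B+1}\in\{0,\dots,M\}$ be computed from $(x,y)$ by a randomized procedure. One learned function gives a test that, on $(x,y)$, answers each question "is $\iota\le j_k$?". Except with probability $23(B+1)r$, it is correct for every $k$ with $|\iota-j_k|\ge\omega$.*

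*Proof.* Let $J=j_k$ for a uniform $k$, and let $h$ be a $J$-bit hash. With equal probability, output $((x,J,h,h(y)),1)$, or $((x,J,h,u),0)$ with $u$ uniform. Then
$$\eta(x,J,h,u)=\frac{R}{1+R},\qquad R=2^J\sum_{y':\,h(y')=u}\Pr(y'\mid x,J).$$
At $u=h(y)$ we have $R\ge2^{J-\iota_J}$ and $\mathbb E_hR\le2^{J-\iota_J}+1$.

Let $\bar\eta$ and $\bar g$ be the averages over $h$ of $\eta$ and $g$ at $(x,J,h,h(y))$. Suppose that the bound of Lemma 5 holds. If $\iota\le J-\omega$, then $R\ge8$ and $\bar\eta\ge8/9$. If $\iota\ge J+\omega$, then $\mathbb E_hR\le9/8$, and $\bar\eta\le9/17$ by concavity.

Half of the derived examples have label 1, so $\mathbb E|\bar g-\bar\eta|\le2r$. Hence $|\bar g-\bar\eta|\le0.1$ except with probability $20r$. Using $O(\log(1/r))$ fresh hashes, we estimate $\bar g$ to within $0.05$ except with probability $r$. The test answers yes if the estimate exceeds $0.7$. It fails for a uniform $k$ with probability at most $23r$, and a union bound finishes the proof. □

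The learner may spoil different examples in different stages, so a plain $B$-ary search would accumulate errors. We use the backtracking search of Feige, Raghavan, Peleg, and Upfal (1994).

**Lemma 7.** *With $H+2\lceil\varepsilon H\rceil$ functions, we can compute from $(x,y)$ a random integer $J\in\{0,\dots,M\}$ such that $|J-\iota|\le W$ except with probability $O(Br/\varepsilon)$.*

*Proof.* For each example, draw $\theta$ uniformly from $\{0,\dots,W-1\}$. The grid points $\theta+kW$, for $0\le k\le B^H-2$, cut the real line into $B^H$ intervals, each containing its right endpoint if it has one. Make these the leaves of a complete $B$-ary tree, in which each node represents the union of its leaves. Below each leaf, attach an infinite chain of copies of that leaf.

Start at the root. In each step, use Lemma 6 to compare $\iota$ with the finite endpoints of the current node and of its children, repeating thresholds if there are fewer than $B+1$. If the answers put $\iota$ outside the node, move to its parent. Otherwise move to the indicated child, resolving inconsistent answers arbitrarily. Each step has its own function, trained on the thresholds produced by the preceding steps.

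Let $k_0=\lceil\varepsilon H\rceil$. After $H+2k_0$ steps, let $J$ be the right endpoint of the current node, or 0 if there is none. We exclude three events.

- The surprisal exceeds $T+\log(1/r)$. This has probability at most $r$. Otherwise $\iota$ is at most the last grid point.
- Some grid point is at distance less than $\omega$ from $\iota$. This has probability at most $2\omega/W\le2r$.
- The test of Lemma 6 fails in more than $k_0$ steps. By Markov's inequality, this has probability at most $23(B+1)r(H+2k_0)/k_0\le69(B+1)r/\varepsilon$.

The nodes containing $\iota$ form a path from the root. Define the *progress* of a node as the depth of its nearest ancestor on this path, itself included, minus its distance from that ancestor. A step with correct answers increases progress by one, and any other step decreases it by at most one.

Outside the three events, the final progress is therefore at least $H$. So the walk ends at the correct leaf or on its chain, and $|J-\iota|\le W$. □

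### 3.4 Generator Learning

Algorithm 1 attaches a latent code to each training example. The long part of the code is nearly uniform and need not be learned. The other parts are short, and the whole code nearly determines the output.

---

**Algorithm 1** Generator Learning via Surprisal and Hashing

**Input:** examples from $\mathcal D$, an $r$-accurate learner, parameters $B$ and $\varepsilon$
**Output:** a generator

1. Learn the surprisal estimate $J$ by Lemma 7.
2. For each example, draw independent hashes $h_1$ and $h_2$, of $\max(J-3W,0)$ and $6W$ bits. Set $u_1=h_1(y)$ and $u_2=h_2(y)$.
3. Learn to generate $J$ from $x$ by Lemma 3.
4. Learn to generate $u_2$ from $(x,J,h_1,h_2,u_1)$ by Lemma 3.
5. Learn to predict $y$ from $(x,J,h_1,h_2,u_1,u_2)$ by Lemma 4.
6. **Return** the generator that draws $J$, then the hashes, then a uniform $u_1$, then $u_2$, and finally predicts $y$.

---

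Call $y$ *typical* for $(x,J)$ if $|\iota_J-J|\le2W$. By Lemmas 5 and 7, the output is atypical with probability $\delta_0=O(Br/\varepsilon)$.

We first show that $u_1$ is nearly uniform. Fix $(x,J)$ with $k=J-3W>0$, since otherwise $u_1$ is empty. Let $\nu$ be the restriction of $\Pr(\cdot\mid x,J)$ to typical outputs, and let $|\nu|$ be its total mass. For each $u$, the quantity $\nu(h_1^{-1}(u))$ has mean $2^{-k}|\nu|$. By pairwise independence, its variance is at most $2^{-k}\sum_y\nu(y)^2\le2^{-k-J+2W}$. Therefore
$$\mathbb E\sum_u\bigl|\nu(h_1^{-1}(u))-2^{-k}|\nu|\bigr|\le2^{(k-J+2W)/2}=2^{-W/2}\le r.$$
So drawing $u_1$ uniformly has error at most $\delta_0+r$.

Next, at most $2^{J+2W}$ outputs are typical for $(x,J)$, and the two hashes have at least $J+3W$ bits in total. The probability that some other typical output has the same hash values as $y$ is at most $2^{-W}\le r$. Thus Lemma 4 applies in Step 5 with $\delta=\delta_0+r$.

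Steps 3 and 4 concern outputs of at most $6W$ bits, and each has error at most $5r$. By Lemma 1, the generator has error $O(Br/\varepsilon)$. The number of functions is
$$H+2\lceil\varepsilon H\rceil+O(\sqrt{1+\Lambda})\le(1+2\varepsilon)\log_BT+O(\sqrt{1+\Lambda}).$$
Only Steps 3 and 4 discard examples, so a budget polynomial in $T/r$ suffices.

### 3.5 Predictor Learning

Let the generator have error $\delta$. Given $x$, draw $N=\lceil T/r^2\rceil$ outputs $y_1,\dots,y_N$ from it, and let $\tilde y$ be the first minimizer of $\sum_iL(x,\cdot,y_i)$.

By Hoeffding's maximal inequality over the $2^T$ predictions, the expected regret of $\tilde y$ under the generator's distribution is at most $\sqrt{T\ln2/(2N)}\le r$. Its regret under $\mathcal D$ is therefore at most $r+2\delta$.

Finally, $\tilde y$ is a function of $(x,y_1,\dots,y_N)$. By Lemma 4, one more function reproduces it except with probability $O(r)$. The minimization is then needed only in training, and the regret is $2\delta+O(r)$. This proves Theorem 2. □

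At the price of a constant factor in the number of functions, the regret becomes linear in $r$.

**Corollary 1.** *For $r\le1/576$, a reduction with $O(1+\Lambda)$ functions and budget polynomial in $T/r$ has regret $O(r)$ for every loss, distribution and $r$-accurate learner.*

*Proof.* With $B=\lceil r^{-1/4}\rceil$ and $\varepsilon=1$, Algorithm 1 has error $O(r^{3/4})$. Use it for both generators in Lemma 2, treating the case $\mu<r$ as in Lemma 3. The combined error is $O(r)$. Convert this generator to a predictor as above. □

## 4. Comparison to Related Work

Our model follows the theory of learning reductions. The survey of Beygelzimer, Daumé III, Langford, and Mineiro (2016) notes that adaptivity is costly, although the best known reductions sometimes use it.

For $k$ classes with arbitrary costs and binary regret $\rho$, sensitive error-correcting output codes give regret $4\sqrt{\rho Z}$ in one stage, where $Z$ is the expected sum of the costs (Langford & Beygelzimer, 2005). The filter tree gives $k\rho/2$ with $\log k$ levels (Beygelzimer, Langford, & Ravikumar, 2009). With $k=2^T$, both bounds can grow exponentially in $T$. The latter paper obtains a constant regret ratio for the zero-one loss.

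Those bounds use the average regret of binary classifiers, while we require accurate probabilities in each stage. Rounding an $r$-accurate function gives a classifier with regret at most $2r$. Our lower bound therefore also applies when the base learner is a classifier or a pairwise comparator.

Kääriäinen (2006) and Ross and Bagnell (2010) prove error propagation for sequential prediction. Foster, Block, and Misra (2024) show that it can be avoided with the logarithmic loss and a well-specified model. Rohatgi, Block, Huang, Krishnamurthy, and Foster (2025) show that under misspecification every next-token objective loses a factor linear in the length. The last two works compare against a fixed model class, so their results are not directly comparable with ours. Theorem 3 places no restriction on how a binary example is computed from a structured one.

The value of adaptivity has been studied for statistical queries (Kasiviswanathan, Lee, Nissim, Raskhodnikova, & Smith, 2011), property testing (Canonne & Gur, 2017), and boosting (Karbasi & Larsen, 2024). A statistical query returns one number. A learned function returns exponentially many conditional probabilities, so it is much harder to hide information from it. Our proof follows the pattern of round elimination (Miltersen, Nisan, Safra, & Wigderson, 1998) and uses authentication tags in the style of Wegman and Carter (1981). Its key step, Lemma 8, hides a message from a whole stage by adding padding of random length.

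The upper bound builds on several known ideas. Hashing to estimate probabilities and to sample preimages comes from Impagliazzo and Luby (1989) and Impagliazzo and Levin (1990). The uniformity calculation in Section 3.4 is the leftover hash lemma (Impagliazzo, Levin, & Luby, 1989). Lemma 4 is the output coding method of Dietterich and Bakiri (1995), and Section 3.5 uses minimum Bayes risk decoding (Kumar & Byrne, 2004).

Lemma 2 combines the acceptance rule of speculative sampling (Leviathan, Kalman, & Matias, 2023) with discriminator-based reweighting (Tolstikhin, Gelly, Bousquet, Simon-Gabriel, & Schölkopf, 2017). The recursion in Lemma 3 resembles that of Schapire (1990). Rajaraman et al. (2026) use a related recursion on length for deterministic semiautomata.

## 5. Summary and Future Work

We showed that the worst-case number of stages for reducing structured prediction to binary probability estimation is asymptotically $\log T/\log(1/r)$. A second stage is more powerful than any single stage, and so is each later one when $r$ is small enough. For fixed $r$, no constant number of stages handles all output lengths and losses.

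The results have the usual limitations of reductions. The upper bound assumes accuracy relative to the true conditional probabilities, and its hashed problems may be hard for practical learners. Its training-time minimization can be intractable. The lower bound uses a constructed loss and an adversarial learner, and some losses, such as the Hamming loss, need only one stage. Reductions that combine several structured examples into one binary example are outside the model.

Two questions seem most useful to pursue. One is to characterize the number of stages needed by a given loss. The other is whether the threshold can be reached using only natural problems, such as comparisons between outputs found by search.

## Appendix A. The Layered Problem

We define the problem of Theorem 3 and prove part (b). An output is a message wrapped in $s$ layers, each with a key that depends on the input. A prediction must list all the keys.

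Set $\gamma=q^{-10}$ and $B=\lceil2/r\rceil$. The input is uniform on a set $\mathcal X$ of size $1/\gamma$.

### A.1 Keys, Hints and Wrapping

Identify the field $F=\mathbb F_{2^m}$ with $\{0,1\}^m$ through a basis, where $m\ge w$. A *key* is a polynomial
$$K(\rho)=\alpha\rho^3+\beta\rho^2+\sigma\rho+\sigma'$$
over $F$ with $\alpha\ne0$. A *hint* for $K$ is a triple $(\rho,\lambda,\tau)$, where $\rho$ and $\lambda$ are independent and uniform in $F$, and $\tau$ is the first $w$ bits of $\lambda K(\rho)$.

A different polynomial of degree at most three agrees with $K$ in at most three points. So it is consistent with a fresh hint with probability at most $3/|F|+1/q\le4/q$.

To *wrap* a message $u$ of $n$ bits, let $P=n+20w$ and $m=n+BP+1$. Choose $c$ uniformly from $\{1,\dots,B\}$ and form
$$v=(u,\ cP\text{ uniform bits},\ 1,\ 0,\dots,0)\in F.$$
The wrapped message consists of $e=\alpha v+\beta$ and a fresh hint for $K$. It has $3m+w$ bits. Given the key, we *unwrap* it by reading the first $n$ bits of $(e-\beta)/\alpha$.

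### A.2 Distributions and Loss

A distribution in the family is specified by keys $K_{x,0},\dots,K_{x,s}$ for each input $x$. Given $x$, let $u_0$ be a hint for $K_{x,0}$ over $\mathbb F_{2^w}$. For $t=1,\dots,s$, obtain $u_t$ by wrapping $u_{t-1}$ with $K_{x,t}$. The output is $u_s$, padded with zeros to $T$ bits.

A prediction is read as a list of $s+1$ polynomials. The loss processes the true output from layer $s$ down to layer 0. At each layer it checks the hint against the predicted polynomial and, if $t\ge1$, unwraps with it. The loss is 0 if every predicted polynomial is a key and all checks pass. Otherwise it is 1. The true keys always have loss 0.

To see that $T$ bits suffice, let $n_t$ be the length of $u_t$, let $m_t$ be the degree of its field, and put $N_t=n_t+20w$. Then $N_0=23w$ and $m_t\le(B+1)N_{t-1}$, so
$$N_t=3m_t+21w\le(3B+4)N_{t-1}\le(10/r)N_{t-1}.$$
The keys take $4\sum_tm_t\le8m_s\le8N_s/3\le64w(10/r)^s$ bits. The same bound covers $n_s$.

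### A.3 Learning with $s+1$ Functions

*Proof of Theorem 3(b).* Each stage learns a randomized procedure that recovers one more key from $x$, starting with layer $s$.

For layer $t$, take an example $(x,y)$, recover the outer keys from $x$, unwrap $y$ with them, and read the hint $(\rho,\lambda,\tau)$. Let $z$ consist of $x$, the recovered keys, $\rho$ and $\lambda$. Let $b$ be the first bit of $\tau$.

Let $E$ be the event that the recovered outer keys are correct. It is determined by $z$. On $E$, the pair $(\rho,\lambda)$ is uniform, and $b$ is the first bit of $\lambda K_{x,t}(\rho)$. Hence the probability that $E$ holds and the rounded answer differs from $b$ is at most $2r$.

For a given input and recovered keys, call $\rho$ *bad* if the rounded answer is wrong for more than $1/8$ of all $\lambda$. Choose four distinct values of $\rho$ at random. The probability that $E$ holds and one of them is bad is at most $4\cdot16r$.

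For a value $\rho$ that is not bad, the rounded answer $f(\lambda)$ is within distance $1/8$ of the correct $\mathbb F_2$-linear function of $\lambda$. For any basis element $\lambda_0$ and uniform $\lambda$, the bit $f(\lambda+\lambda_0)+f(\lambda)$ is the correct value at $\lambda_0$ with probability at least $3/4$ (Blum, Luby, & Rubinfeld, 1993). Majority votes recover all four linear functions except with probability $r$.

Each linear function determines $K_{x,t}(\rho)$ by linear algebra, and four values determine the key. If interpolation does not give a key, use an arbitrary one. Each of the $s+1$ layers adds at most $65r$ to the failure probability. □

## Appendix B. Hardness Proof for $s$ Stages

We begin with the idea. A derived example $z$ carries some amount of information about the wrapped message. If the padding is long, many wrapped messages are compatible with $z$, and their average label does not depend on the message distribution. If the padding is short, a learner who knows the key can identify the wrapped message from $z$, and again does not need the message distribution. At most one of the $B$ padding lengths lies between these cases, and the learner can afford to be wrong there.

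### B.1 One Stage Reveals One Layer

For a signed measure $\mu$ on pairs $(z,b)$, write $\mu(z)=\mu(z,0)+\mu(z,1)$ and
$$\operatorname{err}(g,\mu)=\sum_z|\mu(z,1)-g(z)\mu(z)|.$$
This is subadditive in $\mu$ and at most $\|\mu\|_1$. If $\mu(z,b)$ is the probability that a problem outputs $(z,b)$, then its retention is $\|\mu\|_1$. In that case $g$ is $r$-accurate exactly when $\operatorname{err}(g,\mu)\le r\|\mu\|_1$.

**Lemma 8.** *Fix a learning problem on pairs consisting of an input and a wrapped $n$-bit message. Let the keys $K_x$ be independent and uniform. There is an answer $g$, depending only on the problem and these keys, with the following property. For every fixed choice of message distributions, one for each input, the induced measure $\mu$ satisfies*
$$\mathbb E\Bigl(\operatorname{err}(g,\mu)-\frac{\|\mu\|_1}{B}\Bigr)_+\le7q\sqrt\gamma .$$

*Proof.* Let $V_c\subseteq F$ be the set of all padded strings $v$ with parameter $c$, over all $n$-bit messages. These sets are disjoint, and $|V_c|=2^{n+cP}$.

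**Items.** An *item* is a triple $i=(x,e,c)$. Put $v_i=(e-\beta_x)/\alpha_x$, and let $I_i$ indicate that $v_i\in V_c$. Let $X_i$ be the probability, given the keys, that an example has these values of $x$, $e$ and $c$. Both $I_i$ and $X_i$ are functions of $v_i$, and $X_i=0$ unless $I_i=1$.

Since $v_i$ is uniform in $F$, for all message distributions we have
$$\mathbb EX_i=a:=\frac1{B|\mathcal X||F|},\qquad X_i\le\theta_i:=\frac{2^{-cP}}{B|\mathcal X|},\qquad \mathbb EI_i=\frac{2^na}{\theta_i}.\tag{1}$$

For distinct items $i$ and $j$,
$$\mathbb E[X_iX_j]\le(1+\gamma)a^2,\qquad\mathbb E[X_iI_j]\le(1+\gamma)a\,\mathbb EI_j.\tag{2}$$
Indeed, items with different inputs are independent. If the items differ only in $c$, both products vanish. Otherwise $(v_i,v_j)$ is a uniform pair of distinct field elements, and $|F|/(|F|-1)\le1+\gamma$.

Let $\kappa_i(z,b)$ be the probability, given the keys, that the problem outputs $(z,b)$ on $x$, $e$ and a fresh hint. It does not depend on $c$ or on the message distributions, and
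$$\mu=\sum_iX_i\kappa_i .$$
Put $\bar\kappa_i=\mathbb E\kappa_i$ and $\bar\mu=a\sum_i\bar\kappa_i$, so that $\|\bar\mu\|_1\le1$. For fixed $(\rho,\lambda)$ and a random key, the tag is uniform on $q$ values if $\lambda\ne0$, and constant otherwise. Hence
$$\kappa_i\le q\bar\kappa_i.\tag{3}$$

We also need an independence property. The product $\kappa_i(z,b)\kappa_j(z,b)$ is an average of terms, each involving at most two values of key polynomials. Because $\sigma$ and $\sigma'$ are uniform, any two such values are jointly independent of all the coefficients $\alpha_x,\beta_x$. So for every function $f$ of those coefficients,
$$\mathbb E[f\kappa_i]=\mathbb Ef\cdot\bar\kappa_i,\qquad\mathbb E[f\kappa_i\kappa_j]=\mathbb Ef\cdot\mathbb E[\kappa_i\kappa_j].\tag{4}$$

**The answer.** For a given $z$, call item $i$

- *light* if $\theta_i\bar\kappa_i(z)\le\gamma\bar\mu(z)$,
- *heavy* if $\theta_i\bar\kappa_i(z)>2^n\bar\mu(z)/\gamma$,
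- *medium* otherwise.

These classes do not depend on the keys. Increasing $c$ by one divides $\theta_i$ by $2^P=2^n/\gamma^2$. So for each $x$, $e$ and $z$, at most one value of $c$ is medium.

A *suspect* for $z$ is a heavy item with $I_i=1$. By (1), the expected number of suspects is
$$\sum_{i\text{ heavy}}\frac{2^na}{\theta_i}\le\gamma\sum_{i\text{ heavy}}\frac{a\bar\kappa_i(z)}{\bar\mu(z)}\le\gamma.\tag{5}$$

Let $\hat\mu(z,b)=a\sum_{i\text{ light}}\kappa_i(z,b)$. With the convention $0/0=0$, define
$$g(z)=\begin{cases}\kappa_i(z,1)/\kappa_i(z)&\text{if $i$ is the only suspect for $z$},\\ \hat\mu(z,1)/\hat\mu(z)&\text{if $z$ has no suspect or several}.\end{cases}$$
This answer does not depend on the message distributions. Split $\mu$ as $\mu^L+\mu^H+\mu^M$ according to the class of each item at $z$.

**Light items.** By (4), and then (1), (2) and (3),
$$\begin{aligned}\mathbb E\bigl(\mu^L(z,b)-\hat\mu(z,b)\bigr)^2&=\sum_{i,j\text{ light}}\operatorname{Cov}(X_i,X_j)\,\mathbb E[\kappa_i(z,b)\kappa_j(z,b)]\\&\le q^2\sum_{i\text{ light}}a\theta_i\bar\kappa_i(z)^2+q^2\gamma\,\bar\mu(z)^2\\&\le2q^2\gamma\,\bar\mu(z)^2.\end{aligned}$$
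Taking square roots and summing gives $\mathbb E\|\mu^L-\hat\mu\|_1\le3q\sqrt\gamma$.

The answer $g$ is exact for $\hat\mu$ at every $z$ without a suspect. Since $\hat\mu\le q\bar\mu$, inequality (5) gives $\mathbb E\operatorname{err}(g,\hat\mu)\le q\gamma$. Hence
$$\mathbb E\operatorname{err}(g,\mu^L)\le3q\sqrt\gamma+q\gamma .$$

**Heavy items.** Only suspects contribute to $\mu^H$, and $g$ is exact for $\mu^H$ at every $z$ with at most one suspect. By (2), (3) and (5),
$$\mathbb E\operatorname{err}(g,\mu^H)\le\sum_z\ \sum_{i\ne j\text{ heavy}}q\bar\kappa_i(z)\,\mathbb E[X_iI_j]\le2q\gamma .$$

**Medium items.** We use $\operatorname{err}(g,\mu^M)\le\|\mu^M\|_1$. Let $D=\|\mu^M\|_1-\|\mu\|_1/B$. At most one of the $B$ values of $c$ is medium, so (4) gives $\mathbb ED\le0$.

Moreover, $D$ is a sum of independent terms, one for each input, each of absolute value at most $1/|\mathcal X|$. Its variance is thus at most $\gamma$, and $\mathbb ED_+\le\sqrt\gamma$.

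The three bounds add up to at most $7q\sqrt\gamma$. □

### B.2 Eliminating All Stages

*Proof of Theorem 3(a).* Choose all keys independently and uniformly. Give the reduction its $q$ examples at the start, and let $S$ be the set of their inputs. Condition on these examples, on all keys of inputs in $S$, and on the reduction's random bits. The other keys remain independent and uniform.

We define an idealized run in which the answers of the first $k$ stages depend only on the keys of the $k$ outermost layers. Suppose that this holds for some $k<s$, and let $t=s-k$. Condition on the keys of the layers above $t$. This fixes the problems of stage $k+1$.

Composed with the outer wrappings, each of these is a problem on $(x,u_t)$. Modify it to discard the inputs in $S$, so that their keys play no role, and answer with the function $g$ of Lemma 8. This answer uses no keys below layer $t$, which maintains the invariant.

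We next show that these answers are accurate with high probability. Conditioning further on the keys below layer $t$ fixes the message distributions, so the bound of Lemma 8 applies. Restoring the inputs in $S$ adds mass at most $q\gamma$. Thus the measure $\mu$ of the original problem satisfies
$$\operatorname{err}(g,\mu)\le\frac r2\|\mu\|_1+\xi,\qquad\text{where }\xi\ge0\text{ and }\mathbb E\xi\le8q\sqrt\gamma=8q^{-4}.$$
If the retention is at least $1/q$, the answer can be inaccurate only when $\xi>r/(2q)\ge1/(2q^2)$. This has probability at most $16/q^2$. There are at most $q$ problems, so all required answers are accurate except with probability $16/q$.

After $s$ stages, the idealized predictor is independent of $K_{x,0}$ for $x\notin S$. A test input lies in $S$ with probability at most $q\gamma\le1/q$. Otherwise the prediction contains the correct $K_{x,0}$ with probability at most $1/q$.

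If some predicted key is wrong, consider the outermost wrong one. The layers above it are unwrapped correctly, so it is checked against a fresh hint for the true key. It passes with probability at most $4/q$. The idealized predictor therefore has expected loss at least $1-6/q$.

Finally, let the actual learner return the idealized answers as long as they meet the accuracy requirement, and the exact function $\eta$ from the first violation onward. This learner is always $r$-accurate, and its run agrees with the idealized run except with probability $16/q$. The expected loss, averaged over the keys, is thus at least $1-22/q$. Some choice of keys attains this average. □
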